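# On the Training Time of Recurrent Networks with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are widely believed to need a training time that is exponential in the memory of the target. Existing proofs of this *curse of memory* start the training on a plateau, restrict the recurrent matrix, or linearize the network. This work proves it for dense linear RNNs of polynomial width, with all weights trained by gradient flow from a Gaussian initialization of spectral scale $\rho<1$. If the target has a short-memory part and a part at lags $L$ and beyond, the network learns the former and then stalls until time $\rho^{-L}$, up to polynomial factors. For the task of recalling the first input of a sequence, we also prove convergence to zero loss with a *matching* upper bound. The training time is therefore $\rho^{-L+o(L)}$, the *square root* of the time predicted by the neural tangent kernel. For targets without short memory, the lower bound extends to nonlinear RNNs with a small initial readout. The analysis adapts an early-stopping argument developed for diffusion models, with the long memory in the role of the sampling error.

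## 1 Introduction

Recurrent neural networks compress an input sequence into a hidden state that is updated one step at a time. Since the work of Hochreiter [9] and of Bengio, Simard and Frasconi [3], their difficulty with long dependencies has been attributed to vanishing gradients. If the recurrence contracts at rate $\rho$, an input seen $L$ steps ago contributes a gradient of order $\rho^L$.

This explanation describes one point of the parameter space. A statement about the training *time* must show that the network is still contractive after exponentially long training. The gap matters for two reasons.

- In theory, the full gradient is not exponentially small. The network must fit the short-memory part of the target and remove its own random initial response. The condition number of this subproblem is about $\rho^{-2L}$, so the weights keep moving on all intermediate time scales. One has to exclude that this motion lengthens the memory.
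- In practice, the initial spectrum is the usual means of making long dependencies learnable, so one wants to know how it determines the training time. The size of the gradient suggests $\rho^{-L}$, while the kernel approximation suggests $\rho^{-2L}$.

Our starting point is the analysis of diffusion models by P. Li, Z. Li, Zhang and Bian [10]. They argue that gradient flow does not feel the sampling error before an early-stopping time that is polynomial in the inverse size of that error. Their tools are a Lyapunov function and a Cauchy–Schwarz bound on the parameters, and neither needs a well-conditioned loss. They also liken the distance between the modes of a distribution to the memory of an RNN target. We treat the long memory itself as the perturbation, with $\rho^L$ in place of $n^{-1/2}$. The early-stopping window then becomes a plateau. The results are as follows.

- For a dense linear RNN trained from a Gaussian initialization, the loss reaches a plateau and stays there until time $\rho^{-L}/\mathrm{poly}$ (Theorem 1).
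- For the recall task, the loss falls below any fixed level by time $\rho^{-L}\cdot\mathrm{poly}$ (Theorem 2). This determines the exponent and shows that the kernel prediction is wrong at polynomial width.
- For a nonlinear RNN with a small initial readout, a target without short memory is not learned before time $\rho^{-L}/\mathrm{poly}$ (Theorem 3).

Section 2 reviews earlier work. Section 3 gives the formulation, the theorems and proof sketches. Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2 Related Work

- First, on plateaus, the closest work is that of Z. Li, Han, E and Q. Li [11, 12], who formulated the curse of memory. They prove an exponentially long plateau for continuous-time linear RNNs with a diagonal recurrent matrix, provided that training *starts* from parameters that already fit the short-memory part. Their evidence for random initializations, dense matrices and nonlinear networks is numerical. Miller and Hardt [15] compare the training of a stable RNN with that of its truncation, with stability enforced throughout.
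- Second, on expressivity, Ran-Milo et al. [16] show that real diagonal state space models need exponentially large size or weights to represent a delay. Further approximation barriers appear in [19, 21]. These do not explain slow training of dense RNNs, where a shift register with unit weights represents the delay exactly.
- Third, on wide networks, Allen-Zhu, Li and Song [1] prove convergence on finite training sets in the lazy regime [4]. Emami et al. [6] show that an infinitely wide linear RNN trains like a convolution whose learning rates decay geometrically with the lag. A comparison with the linearized network does not reach exponential times at polynomial width. Hardt, Ma and Recht [8] obtain polynomial-time learning in a different parameterization, using a projection and an assumption on the target. Livi [13] studies heavy-tailed training noise as a source of long time scales.
- Finally, several techniques have precedents. Exponential plateaus in scalar or decoupled deep linear networks appear in [17, 18]. For quadratic losses, Gupta, Balakrishnan and Ramdas [7] bound the path length by the square root of a logarithm, as Lemma 1 does here. The use of homogeneity to track norms follows [5, 14]. Lemma 2 uses the Gaussian reduction technique of [20], and the norms of fixed powers of a random matrix go back to [2].

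## 3 Formulation and Results

### 3.1 Problem Formulation

**Recurrent networks.** A linear RNN of width $m$ reads scalar inputs $x_1,\dots,x_N$ through
$$s_j=Ws_{j-1}+bx_j,\qquad s_0=0,$$
and outputs
$$c^\top s_N=\sum_{k=0}^{N-1}h_k(\theta)\,x_{N-k},\qquad h_k(\theta):=c^\top W^kb .$$
All entries of $\theta=(c,W,b)\in\mathbb R^m\times\mathbb R^{m\times m}\times\mathbb R^m$ are trainable.

**Targets.** The target is $\sum_{k<N}y_kx_{N-k}$. Given a memory length $L<N$, we normalize its long-memory part and measure its short-memory part by
$$\sum_{L\le k<N}y_k^2=1,\qquad B^2:=\sum_{k<L}\rho^{-2k}y_k^2 .$$
Here $\rho\in(0,1)$ is the initialization scale below. The *recall task* is the case $N=L+1$, $y_L=1$ and $y_k=0$ for $k<L$. Its target is $x_1$.

**Loss objectives.** As in [11, 12], we use the population square loss under white inputs, that is, centered uncorrelated inputs of unit variance:
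$$\mathcal L(\theta)=\frac12\sum_{k<N}(h_k-y_k)^2=\mathcal L_s(\theta)+\frac12+\mathcal P(\theta),\tag{1}$$
where
$$\mathcal L_s:=\frac12\sum_{k<L}(h_k-y_k)^2,\qquad \mathcal P:=\sum_{L\le k<N}\Big(\frac12h_k^2-y_kh_k\Big).$$
The value $1/2$ is the least loss of a linear predictor that sees only the last $L$ inputs.

**Initialization.** Let $G\in\mathbb R^{m\times m}$ and $u,c_0\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries, and set
$$\theta_0=(c_0,\ \rho G,\ \beta u),\qquad 1\le\beta\le\sqrt m .$$
The choice $\beta=\sqrt m$ is the usual fan-in scaling. The choice $\beta=1$ gives every weight a variance of order $1/m$.

**Training.** We study the unconstrained gradient flow and its path length,
$$\frac{d}{d\tau}\theta(\tau)=-\nabla\mathcal L(\theta(\tau)),\quad\theta(0)=\theta_0,\qquad \ell(\tau):=\int_0^\tau\|\theta'\| .$$
We abbreviate $\mathcal L(\theta(\tau))$ to $\mathcal L(\tau)$.

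**Conventions.** Vectors and parameters carry the Euclidean norm. Matrices carry the operator norm unless marked by $F$. The scale $\rho$ is fixed, $C$ denotes constants depending only on $\rho$, and $L$ is at least a threshold $L_0(\rho)$. We write
$$\varepsilon:=\beta\rho^L .$$
If $m\le\rho^{-L}$, then $\varepsilon\le\rho^{L/2}$.

### 3.2 Main Results

#### 3.2.1 Plateaus from Random Initialization

**Theorem 1.** *Suppose that $L^{11}\le m\le\rho^{-L}$. With probability at least $1-e^{-L}$, the following holds for every $N>L$ and every target with $B\le\beta L^{-5}$. For all*
$$0<\tau\le T:=\frac{\rho^{-L}}{\beta L^7},$$
*we have $\ell(\tau)\le L^{-4}$ and*
$$\frac12-C\varepsilon\ \le\ \mathcal L(\tau)\ \le\ \frac12+\frac C\tau\Big(\frac Lm+\frac{B^2}{\beta^2}\Big)+C\varepsilon .$$

**Remark 1.** The quantity $B$ plays the role of the RKHS norm in [10]. Under the fan-in scaling, the hypothesis holds whenever $B^2\le L$. For large $L$, it therefore covers every fixed finite filter and every fixed sum of exponentials that decay faster than $\rho^k$.

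**Proof sketch.**

1. Near $\theta_0$, the rescaled responses $h_k/(\beta\rho^k)$ have a nondegenerate Jacobian and polynomially bounded curvature. The exponential ill-conditioning is confined to fixed diagonal weights in $\mathcal L_s$.
2. We use as a Lyapunov function the squared length of the Gauss–Newton step for $\mathcal L_s$. It bounds $\int\mathcal L_s\,d\tau$ independently of those weights, for as long as $\mathcal P$ is negligible.
3. A weighted Cauchy–Schwarz inequality turns this integral into a bound on the path length that grows only like $\sqrt{\log\tau}$. Hence a polynomial width keeps the flow near $\theta_0$ for an exponential time.

The details are in Appendix A.1.

**Discussion on the bounds.** The upper bound shows that the flow reaches the plateau by itself, at rate $1/\tau$. The lower bound shows that it does not leave before time $T$. Neither bound depends on the sequence length $N$.

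#### 3.2.2 The Exact Exponent

For the recall task, the flow can also be followed after it leaves the neighborhood of $\theta_0$. Let $\tau_\delta:=\inf\{\tau:\mathcal L(\tau)\le\delta\}$.

**Theorem 2.** *Consider the recall task with $L^{11}\le m\le\rho^{-L}$. With probability at least $1-e^{-L}$, for all $\delta\in(0,1/4]$,*
$$\frac1{L^7}\cdot\frac{\rho^{-L}}\beta\ \le\ \tau_\delta\ \le\ m\Big(\frac L\delta\Big)^{50}\cdot\frac{\rho^{-L}}\beta .$$
*In particular, $\mathcal L(\tau)\to0$ on this event. If $L\to\infty$ and $\log m=o(L)$, then, in probability,*
$$\mathcal L(e^{sL})\longrightarrow\begin{cases}1/2,&0\le s<\log(1/\rho),\\ 0,&s>\log(1/\rho).\end{cases}$$

**Proof sketch.** Let $D=\frac12-\mathcal L$ be the gain over the zero predictor.

1. Near $\theta_0$, the gradient has norm at least $\varepsilon/4$. This produces a gain $D\ge\varepsilon/\mathrm{poly}(L)$.
2. The response $h_k$ is homogeneous of degree $k$ in $W$ and of degree one in $c$. As a result, $\|W\|_F^2$ must grow at least like $4\int D$. Growth of $W$ in turn forces the loss to decrease. A Hardy-type inequality, used with its sharp constant, then gives exponential growth of $D$ at rate $\varepsilon/\mathrm{poly}(m)$.
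3. Once $D\ge1/L$, a cruder form of the same argument drives the loss to zero.

The details are in Appendix A.2.

**Remark 2.** If only $c$ is trained, as in a random feature model, or if the network is replaced by its linearization at $\theta_0$, then
$$\tau_{1/4}\ge\frac{\rho^{-2L}}{C\beta^2L^3}.$$
This is shown at the end of Appendix A.2. Training the actual network thus halves the exponent, at every subexponential width $m\ge L^{11}$.

#### 3.2.3 Nonlinear Networks

Consider now
$$s_j=\tanh(Ws_{j-1}+Ux_j+d),\quad s_0=0,\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E\,(c^\top s_N-y)^2 ,$$
with all of $\theta=(c,W,U,d)$ trained by gradient flow. The inputs are bounded random vectors and $N>L$.

**Theorem 3.** *Suppose that $\mathbb Ey=0$, $\mathbb Ey^2=1$, and $y$ is independent of $(x_{N-L+1},\dots,x_N)$. Let $1\le m\le\rho^{-L}$. For every initialization with $\|W(0)\|\le\rho$ and $\|c(0)\|\le L^{-2}$,*
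$$\mathcal L(\tau)\ge\frac12-\rho^{L/2}\qquad\text{for all }\ \tau\le\frac{\rho^{-L}}{3L^2\sqrt m}.$$

**Proof sketch.** The argument is that of Theorem 1, with $\|c\|^2$ as the Lyapunov function. It uses only that the readout is linear, that the state is bounded, and that the recurrence contracts near the initialization. See Appendix A.3.

## 4 Discussion

- Compared with [11, 12], Theorem 1 needs neither a diagonal recurrent matrix nor an initialization on the plateau. It is stated in discrete time. Theorem 2 adds convergence from a random initialization and shows that the exponent in Theorem 1 cannot be improved.
- The estimates of [10] do not apply as they stand. The loss here is not convex, and a $\sqrt\tau$ bound on the parameters would give only a polynomial plateau. The moving metric in the Lyapunov function addresses the first difficulty, and the time weight in Lemma 1 addresses the second.
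- All results concern gradient flow on the population loss. The matching upper bound is proved only for the recall task. Theorem 3 requires a small readout and a target without short memory. The polynomial factors have not been optimized.

## 5 Conclusion

We proved the curse of memory in optimization for dense linear RNNs trained from a Gaussian initialization, and we found its exact exponent on the recall task. The mechanism is the one behind early stopping: gradient flow ignores a small perturbation for a time inversely proportional to its size, however ill-conditioned the loss is. Stochastic gradients, finite training sets, and nonlinear targets that mix short and long memory remain open.

## Appendix A. Technical Results and Proofs

### A.1 Plateaus from Random Initialization

We begin with three lemmas.

**Lemma 1 (Path length estimates).** *For the gradient flow of a smooth loss $\mathcal L\ge0$ and times $\sigma\le\tau$,*
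$$(\ell(\tau)-\ell(\sigma))^2\le(\tau-\sigma)\big(\mathcal L(\sigma)-\mathcal L(\tau)\big).\tag{2}$$
*In particular, the flow exists for all time. If $\mathcal L\ge\mathcal L_*$ on $[0,\tau]$, then for every $\tau_0>0$,*
$$\ell(\tau)^2\le\Big[\tau_0\big(\mathcal L(0)-\mathcal L_*\big)+\int_0^\tau(\mathcal L-\mathcal L_*)\Big]\log\Big(1+\frac\tau{\tau_0}\Big).\tag{3}$$

*Proof.* We have $(\ell')^2=-\mathcal L'$, so (2) is the Cauchy–Schwarz inequality, as in [10]. With a time weight, the same inequality gives
$$\ell(\tau)^2\le\int_0^\tau(t+\tau_0)(-\mathcal L'(t))\,dt\cdot\int_0^\tau\frac{dt}{t+\tau_0}.$$
Integrate the first factor by parts and drop the term $-(\tau+\tau_0)(\mathcal L(\tau)-\mathcal L_*)\le0$. ∎

Set $p:=2L$, and define the Krylov matrix $\mathcal K(A,v):=[v,Av,\dots,A^pv]$. Let $S$ be the lower shift on $\mathbb R^{p+1}$, so that $Se_k=e_{k+1}$ for $0\le k<p$ and $Se_p=0$. For square matrices $A,\tilde A$ of equal size,
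$$A^k-\tilde A^k=\sum_{i<k}A^i(A-\tilde A)\tilde A^{k-1-i}.\tag{4}$$
Applying this to each column gives
$$\mathcal K(A,v)-\mathcal K(\tilde A,v)=\sum_{i<p}A^i(A-\tilde A)\,\mathcal K(\tilde A,v)\,(S^\top)^{i+1}.\tag{5}$$

**Lemma 2 (Initialization estimates).** *If $m\ge L^{11}$, then with probability at least $1-e^{-L}$:*

*(a) all singular values of $\mathcal K(G,u)$ and $\mathcal K(G^\top,c_0)$ lie in $[3/4,5/4]$;*

*(b) $\|G^k\|\le400p$ for all $k\le p$;*

*(c) $\sum_{k\le p}(c_0^\top G^ku)^2\le CL/m$;*

*(d) $m/2\le\|G\|_F^2\le2m$.*

*Proof.* Fix a unit vector $v$. Starting from $q_0=v$, Gram–Schmidt orthogonalization gives orthonormal vectors with
$$Gq_j=\sum_{i\le j}H_{ij}q_i+H_{j+1,j}\,q_{j+1},\qquad H_{j+1,j}\ge0 .$$
The vector $q_j$ is determined by $Gq_0,\dots,Gq_{j-1}$ and is orthogonal to $q_0,\dots,q_{j-1}$. Conditionally on these, $Gq_j\sim\mathcal N(0,I/m)$. The coefficients are therefore independent, with $H_{ij}\sim\mathcal N(0,1/m)$ for $i\le j$ and $H_{j+1,j}\sim\chi_{m-j-1}/\sqrt m$.

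Let $H=(H_{ij})_{0\le i,j\le p}$, with zeros below the subdiagonal, and let $Q=[q_0,\dots,q_p]$. Then $\mathcal K(G,v)=Q\,\mathcal K(H,e_0)$. Since
$$\mathbb E(H_{j+1,j}-1)^2\le\mathbb E(H_{j+1,j}^2-1)^2\le3/m,$$
we have $\mathbb E\|H-S\|_F\le CL/\sqrt m\le1/(40p)$. Represent each $\chi$ variable as the norm of a Gaussian vector. Then $\|H-S\|_F$ is an $m^{-1/2}$-Lipschitz function of standard Gaussians, and Gaussian concentration yields
$$\mathbb P\big(\|H-S\|_F>1/(20p)\big)\le e^{-m/(3200p^2)} .$$
Outside this event, $\|H^i\|\le e^{1/20}$ for $i\le p$. Since $\mathcal K(S,e_0)=I$, identity (5) gives $\|\mathcal K(H,e_0)-I\|\le1/10$. Hence
$$\mathbb P\big(\mathcal K(G,v)\text{ has a singular value outside }[0.9,1.1]\big)\le e^{-m/(3200p^2)}.\tag{6}$$

For (a), apply (6) to $(G,u/\|u\|)$ and to $(G^\top,c_0/\|c_0\|)$. The norms $\|u\|$ and $\|c_0\|$ lie in $[0.9,1.1]$ except with probability $Ce^{-m/C}$.

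For (b), take $v=z/\|z\|$ with $z\sim\mathcal N(0,I_m)$ independent of $G$, and put $t=\sqrt m/(100p)\ge1$. Suppose that $\|G^k\|>400p$ for some $k\le p$, and let $\zeta$ be a top right singular vector of $G^k$. Given $G$, the event
$$\{\zeta^\top z\in[t,t+1]\}\cap\{\|z-\zeta\zeta^\top z\|^2\le2m\}$$
has probability at least $e^{-2t^2}/6$. On this event $\|z\|\le2\sqrt m$, so
$$\|G^kv\|\ge\|G^k\|\,|\zeta^\top v|>400p\cdot\frac{t}{2\sqrt m}=2 .$$
The event in (6) then occurs. Therefore (b) fails with probability at most
$$6\,e^{m/(5000p^2)}\,e^{-m/(3200p^2)}\le6\,e^{-m/(9000p^2)} .$$

For (c), condition on $(G,u)$ with $\|\mathcal K(G,u)\|\le5/4$. The vector $\mathcal K(G,u)^\top c_0\in\mathbb R^{p+1}$ is centered Gaussian with covariance at most $2I/m$. A chi-square tail bound gives (c) except with probability $e^{-2L}$. Part (d) is also a chi-square tail bound, and a union bound finishes the proof. ∎

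For the rest of A.1 and in A.2, we work on the event of Lemma 2 and assume $m\le\rho^{-L}$. Define
$$A:=W/\rho,\qquad\hat b:=b/\beta,\qquad g_k(\theta):=c^\top A^k\hat b,$$
so that $h_k=\beta\rho^kg_k$. Derivatives are always taken in $\theta$. Let
$$R:=L^{-5/2},\qquad\mathcal B:=\{\theta:\|\theta-\theta_0\|\le R\}.$$

**Lemma 3 (Local estimates).** *Throughout $\mathcal B$:*

*(a) all singular values of $\mathcal K(A,\hat b)$ and $\mathcal K(A^\top,c)$ lie in $[1/2,3/2]$;*

*(b) $|g_k|\le C$, $\|\nabla g_k\|\le CL$ and $\|\nabla^2g_k\|\le CL^3$ for $k\le p$;*

*(c) $|\mathcal P|\le C\varepsilon$ and $\|\nabla\mathcal P\|\le C_1L\varepsilon$, with $C_1$ depending only on $\rho$.*

*Proof.* We have $\|A-G\|\le R/\rho$, $\|\hat b-u\|\le R$ and $\|c-c_0\|\le R$. Let $M=\max_{k\le p}\|A^k\|$. By (4) and Lemma 2(b),
$$M\le400p+CL^2R\,M .$$
Since $L^2R=L^{-1/2}$, this gives $M\le CL$. By (5),
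$$\|\mathcal K(A,\hat b)-\mathcal K(G,u)\|\le CpMR+\sqrt{p+1}\,MR\le1/4 .$$
The same bound holds for $\mathcal K(A^\top,c)-\mathcal K(G^\top,c_0)$. This proves (a).

By (a), the vectors $A^j\hat b$ and $(A^\top)^jc$ have norm at most $3/2$ for $j\le p$. This bounds $g_k$, and it bounds the gradients
$$\nabla_cg_k=A^k\hat b,\qquad\nabla_bg_k=\frac{(A^\top)^kc}{\beta},\qquad\nabla_Wg_k=\frac1\rho\sum_{i+j=k-1}(A^\top)^ic\,(A^j\hat b)^\top .$$
A second derivative in unit directions is a sum of at most $CL^2$ terms. In each term, only the power of $A$ lying between the two variations is not part of such a vector, and its norm is at most $M$. This proves (b).

Submultiplicativity gives $\|A^j\|\le(CL)^{1+j/p}$ for all $j$. Hence, for all $k>p$ and large $L$,
$$|g_k|+\|\nabla g_k\|\le Ck\,(CL)^{2+k/p}\le\rho^{-k/4}.$$
Together with (b), this yields
$$\sum_{k\ge L}h_k^2\le C\varepsilon^2,\qquad\sum_{k\ge L}\|\nabla h_k\|^2\le CL^2\varepsilon^2 .$$
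Part (c) follows from the Cauchy–Schwarz inequality, since $\sum_{k\ge L}y_k^2=1$ and $\varepsilon\le1$. ∎

**Proof of Theorem 1.** Let $r=L^{-4}$ and $\nu=L/m+B^2/\beta^2\le2L^{-10}$. Note that $\varepsilon T=L^{-7}$. Let $\bar\tau$ be the smaller of $T$ and the first time at which $\ell=r$. On $[0,\bar\tau]$, the flow stays in $\mathcal B$.

*Step 1: the Lyapunov function.* Define $\xi(\theta)\in\mathbb R^L$ and $\Lambda$ by
$$\xi_k=g_k-\frac{y_k}{\beta\rho^k},\qquad\Lambda=\mathrm{diag}(\beta^2\rho^{2k}),\qquad0\le k<L .$$
Then $\mathcal L_s=\frac12\xi^\top\Lambda\xi$. Lemma 2(c) gives $\|\xi(\theta_0)\|^2\le C\nu$.

Let $J$ be the Jacobian of $\xi$, and let $K=JJ^\top$. The block of $J$ corresponding to $c$ has rows $(A^k\hat b)^\top$, so Lemma 3(a) gives $K\succeq I/4$. Along the flow, Lemma 3(b) gives $\|J'\|\le CL^{7/2}\ell'$. Set
$$V:=\xi^\top K^{-1}\xi=\|J^\top K^{-1}\xi\|^2 .$$
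Then $V(0)\le C\nu$ and $\|K^{-1}\xi\|^2\le4V$.

By (1), $\theta'=-J^\top\Lambda\xi-\nabla\mathcal P$, and so $\xi'=-K\Lambda\xi-J\nabla\mathcal P$. It follows that
$$\begin{aligned}V'&=-2\xi^\top\Lambda\xi-2\big\langle J^\top K^{-1}\xi,\nabla\mathcal P\big\rangle-2\big\langle J'^\top K^{-1}\xi,\,J^\top K^{-1}\xi\big\rangle\\&\le-4\mathcal L_s+2C_1L\varepsilon\sqrt V+C_2L^{7/2}\ell'\,V,\end{aligned}$$
where $C_2$ depends only on $\rho$.

Let $\tilde V=e^{-C_2L^{7/2}\ell}\,V$. Since $\ell\le L^{-4}$, the exponential factor lies in $[1/2,1]$. Thus
$$\tilde V'\le-2\mathcal L_s+2C_1L\varepsilon\sqrt{\tilde V}.$$
This first gives $\sqrt{\tilde V(\tau)}\le\sqrt{V(0)}+C_1L\varepsilon\tau$. Integrating then gives
$$2\int_0^\tau\mathcal L_s\le\big(\sqrt{V(0)}+C_1L\varepsilon\tau\big)^2\le C\big(\nu+L^2\varepsilon^2\tau^2\big).$$

*Step 2: the path length.* Put $\mathcal L_*=\frac12+\mathcal P(\theta_0)-C_1L\varepsilon r$. By Lemma 3(c), on $[0,\bar\tau]$,
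$$0\le\mathcal L-\mathcal L_*\le\mathcal L_s+2C_1L^{-3}\varepsilon .$$
Using $\varepsilon\tau\le L^{-7}$, we obtain
$$\int_0^\tau(\mathcal L-\mathcal L_*)\le C\big(\nu+L^{-3}\varepsilon\tau\big)\le CL^{-10},\qquad\tau\le\bar\tau.\tag{7}$$

Take $\tau_0=\beta^{-2}$ in (3). Since $\|\Lambda\|=\beta^2$,
$$\tau_0\big(\mathcal L(0)-\mathcal L_*\big)\le C\nu+C\varepsilon\le CL^{-10}.$$
Also, $\log(1+\beta^2T)\le\log(1+\rho^{-3L/2})\le CL$. Therefore
$$\ell(\bar\tau)^2\le CL^{-9}<r^2,$$
which forces $\bar\tau=T$.

*Step 3: the loss.* By (1) and Lemma 3(c), $\mathcal L\ge\frac12-C\varepsilon$ on $[0,T]$. Since $\mathcal L$ is nonincreasing, (7) gives
$$\mathcal L(\tau)\le\frac12+\mathcal P(\theta_0)+\frac{C\nu}\tau+CL^{-3}\varepsilon,\qquad0<\tau\le T.\tag{8}$$
The bound $|\mathcal P(\theta_0)|\le C\varepsilon$ completes the proof. ∎

### A.2 The Exact Exponent

Throughout this subsection, the target is that of the recall task. Define
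$$a:=\|c\|^2,\qquad w:=\|W\|_F^2,\qquad F:=\sum_{k<L}h_k^2,$$
$$D:=\tfrac12-\mathcal L=h_L-\tfrac12h_L^2-\tfrac12F,\qquad\gamma:=-\langle c,\nabla_c\mathcal L\rangle=h_L-h_L^2-F .$$
Then $D'=\|\nabla\mathcal L\|^2\ge0$, $\gamma\le D$ and $h_L=2D-\gamma$.

Since $\langle W,\nabla_Wh_k\rangle=kh_k$, we have $w'=2Lh_L-2\sum_{k\le L}kh_k^2$. Consequently,
$$a'=2\gamma,\qquad w'-La'=2\sum_{k<L}(L-k)h_k^2\ge2F.\tag{9}$$
The Cauchy–Schwarz inequality gives
$$\gamma^2\le aD',\qquad(w')^2\le4wD'.\tag{10}$$
These relations hold at all times, whether or not $\theta\in\mathcal B$.

**Lemma 4 (Initial gain).** *There is a time $\tau_1\le4/\varepsilon$ at which the values $D_1,a_1,w_1$ of $D,a,w$ satisfy*
$$\varepsilon R/8\le D_1<1/L,\qquad2La_1\le w_1\le3m,\qquad w_1>0 .$$

*Proof.* Lemma 2(c) gives $|h_L(\theta_0)|\le C\varepsilon L^{-5}$, and hence $|\mathcal P(\theta_0)|\le C\varepsilon L^{-5}$. Since $\nu/T\le2L^{-3}\varepsilon$, inequality (8) yields
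$$D(T)\ge-CL^{-3}\varepsilon .$$
In $\mathcal B$ we have $|h_L|\le C\varepsilon$. By Lemma 3(a),
$$\|\nabla_c\mathcal L\|=\Big\|\sum_{k\le L}\beta\rho^k(h_k-y_k)A^k\hat b\Big\|\ge\frac\varepsilon2\,|h_L-1|\ge\frac\varepsilon4 .$$
Thus $\ell'\ge\varepsilon/4$ as long as $\ell\le R$. The first time $\tau_1$ with $\ell=R$ is therefore at most $4R/\varepsilon$, and it exceeds $T$ by Theorem 1.

On $[T,\tau_1]$ we have $D'=(\ell')^2\ge\varepsilon\ell'/4$. Hence
$$D_1\ge\frac\varepsilon4\,(R-L^{-4})-CL^{-3}\varepsilon\ge\frac{\varepsilon R}8 .$$
Finally, $\theta(\tau_1)\in\mathcal B$. Lemmas 2(d) and 3 give $D_1\le C\varepsilon$, $a_1\le9/4$ and $\rho^2m/4\le w_1\le3m$, which imply the remaining claims. ∎

For $\tau\ge\tau_1$, define
$$I_1:=\frac{w_1-La_1}4\in\Big[\frac{w_1}8,\frac{w_1}4\Big],\qquad I(\tau):=I_1+\int_{\tau_1}^\tau D,\qquad\Theta:=\frac{I_1}{D_1}\le\frac{CmL^{5/2}}\varepsilon .$$

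**Lemma 5 (Growth of the gain).** *There is a time $\tau_2\in[\tau_1,\tau_1+CL\Theta]$ at which $D=1/L$ and $a+w\le C\Theta$.*

*Proof.* Write $\bar I=I-I_1$. Since $a'=2\gamma\le2D$, we have $a\le a_1+2\bar I$. By (9), (10) and $h_L=2D-\gamma$,
$$w'-(L-2)a'\ge2F+4\gamma=4D-2h_L^2\ge4D-16D^2-4aD'.$$
Integrate from $\tau_1$, using that $a\ge0$, that $D$ is nondecreasing, and that $0<D\le1/2$. This gives
$$\begin{aligned}w&\ge w_1-(L-2)a_1+4\bar I-16D\bar I-4D(a_1+2\bar I)\\&\ge4I_1+4\bar I\,(1-6D)\ \ge\ 4I\,(1-6D).\end{aligned}\tag{11}$$

Now consider the times $\tau\ge\tau_1$ at which $D\le1/L$. At these times $w>0$ by (11). Using (10), the inequality $(w'-wD/I)^2\ge0$, and $I'=D$, we get
$$\frac{D'}D\ge\frac{(w')^2}{4wD}\ge\frac{w'}{2I}-\frac{wD}{4I^2}=\Big(\frac w{2I}\Big)'+\frac w{4I}\cdot\frac{I'}I .$$
Let $\lambda=\log(I/I_1)\ge0$. By (11) and $w_1/(2I_1)\le4$, integration yields
$$\log\frac D{D_1}\ge\frac w{2I}-4+\Big(1-\frac6L\Big)\lambda.\tag{12}$$
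By Lemma 4, the left side is at most $CL$. Hence $\lambda\le CL$ and $w\le CLI$.

Substituting $6\lambda/L\le C$ back into (12) gives $\log(D/D_1)\ge\lambda-C$, that is,
$$I/D\le C\Theta .$$
Therefore $\lambda'=D/I\ge1/(C\Theta)$. Since $\lambda\le CL$, the condition $D\le1/L$ can persist for a time of at most $CL\Theta$.

At the first time $\tau_2$ with $D=1/L$, we have $I\le C\Theta/L$. It follows that $w\le CLI\le C\Theta$ and $a\le a_1+2I\le C\Theta$. ∎

**Lemma 6 (Convergence).** *For every $\delta\in(0,1/4]$, we have $\tau_\delta\le\tau_2+C\Theta\,(L/\delta)^{47}$.*

*Proof.* We first record two facts for $\tau\ge\tau_1$. Integrating (9) and using $w_1\ge La_1$ gives
$$\int_{\tau_1}^\tau F\le\frac{w(\tau)}2.\tag{13}$$
Next, $2\mathcal L=(1-h_L)^2+F\le1$ and $0<D\le\min(h_L,1/2)$. Hence
$$2\mathcal LD\le h_L|1-h_L|+\tfrac12F\le|\gamma|+\tfrac32F.\tag{14}$$

Let $Z=a+w$. We divide the time after $\tau_2$ into consecutive stages, and start a new stage only if the loss exceeds $\delta$. For a stage starting at time $\sigma$, set
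$$\mu=\min\{\mathcal L(\sigma),D(\sigma)\}\ge\delta/L,\qquad\eta=\mu/32 .$$
The stage ends when the loss has dropped by $\eta$. Since $\mathcal L+D=1/2$, we have $\mathcal LD\ge\mu/4$ at time $\sigma$, and $\mathcal LD\ge\mu/8$ throughout the stage.

Suppose that $[\sigma,\sigma+t]$ lies within the stage. By (2), the path length over this interval is at most $\sqrt{\eta t}$. On the interval, therefore,
$$Z\le\bar Z:=2Z(\sigma)+2\eta t .$$
Since $|\gamma|\le\sqrt a\,\ell'$, the integral of $|\gamma|$ over the interval is at most $\sqrt{\bar Z\eta t}\le\bar Z$. By (13), the integral of $F$ is at most $\bar Z/2$. Integrating (14) gives
$$8\eta t=\frac{\mu t}4\le2\bar Z=4Z(\sigma)+4\eta t,$$
so $\eta t\le Z(\sigma)$. The stage thus lasts at most $32Z(\sigma)L/\delta$, and it multiplies $Z$ by at most $4$.

Each stage multiplies the ratio $D/\mathcal L$ by at least $33/32$. This ratio is at least $2/L$ at time $\tau_2$, and it is below $1/(2\delta)$ whenever $\mathcal L>\delta$. The number of stages is therefore $n\le33\log(L/\delta)$, and $4^n\le(L/\delta)^{46}$. Summing the durations and using $Z(\tau_2)\le C\Theta$ proves the lemma. ∎

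**Proof of Theorem 2.** Theorem 1 with $B=0$ gives $\tau_\delta\ge T$. Lemmas 4–6 give, for large $L$,
$$\tau_\delta\le\frac4\varepsilon+CL\Theta+C\Theta\Big(\frac L\delta\Big)^{47}\le\frac m\varepsilon\Big(\frac L\delta\Big)^{50}.$$
If $\log m=o(L)$, both bounds equal $\rho^{-L+o(L)}$ for each fixed $\delta$. The limit for $s>\log(1/\rho)$ follows because the loss is nonincreasing. The limit for $0\le s<\log(1/\rho)$ follows from the two-sided estimate in Theorem 1. ∎

**Frozen and linearized models.** In both models of Remark 2, $h_L$ is an affine function of the trained parameters. By Lemma 3(b), its initial value is at most $C\varepsilon$ and its gradient has norm at most $CL\varepsilon$. Lemma 2(c) gives $\mathcal L(0)\le CL$. Hence (2) yields
$$h_L(\tau)\le C\varepsilon+CL\varepsilon\sqrt{L\tau}.$$
A loss of at most $1/4$ requires $h_L\ge1/4$, so $\tau_{1/4}\ge1/(CL^3\varepsilon^2)$.

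### A.3 Nonlinear Networks

**Proof of Theorem 3.** Put $\kappa=3\sqrt m\,\rho^L\le3\rho^{L/2}$. Let $\bar\tau$ be the smaller of $1/(\kappa L^2)$ and the first time at which $\ell=\rho/L$. On $[0,\bar\tau]$, we have $\|W\|\le\rho(1+1/L)$.

Let $\tilde s_N$ be the final state obtained after resetting $s_{N-L}$ to zero. It depends only on the last $L$ inputs, so $\mathbb E[y\tilde s_N]=0$. Since $\tanh$ is $1$-Lipschitz and $\|s_{N-L}\|\le\sqrt m$,
$$\|s_N-\tilde s_N\|\le\|W\|^L\sqrt m\le\kappa .$$
Hence $\|\mathbb E[ys_N]\|\le\kappa$.

Write $f=c^\top s_N$. Then
$$\mathcal L=\tfrac12+\tfrac12\mathbb Ef^2-c^\top\mathbb E[ys_N],\qquad\tfrac12\big(\|c\|^2\big)'=c^\top\mathbb E[ys_N]-\mathbb Ef^2\le\kappa\|c\|-\mathbb Ef^2 .$$
For $\tau\le\bar\tau$, it follows that
$$\|c(\tau)\|\le L^{-2}+\kappa\tau\le2L^{-2},\qquad\int_0^\tau\mathbb Ef^2\le\tfrac12\big(L^{-2}+\kappa\tau\big)^2\le2L^{-4}.$$

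Set $\mathcal L_*=\frac12-2\kappa L^{-2}$. Then
$$0\le\mathcal L-\mathcal L_*\le\tfrac12\mathbb Ef^2+4\kappa L^{-2},\qquad\int_0^{\bar\tau}(\mathcal L-\mathcal L_*)\le5L^{-4}.$$
At the initialization, $\mathbb Ef^2\le mL^{-4}$, so $(\mathcal L(0)-\mathcal L_*)/m\le L^{-4}$ for large $L$. Applying (3) with $\tau_0=1/m$ gives
$$\ell(\bar\tau)^2\le6L^{-4}\log\big(1+\rho^{-3L/2}\big)\le CL^{-3}<(\rho/L)^2 .$$
Therefore $\bar\tau=1/(\kappa L^2)$, and up to this time $\mathcal L\ge\mathcal L_*\ge\frac12-\rho^{L/2}$. ∎
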